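# A Fifth-Root Law for Continual Learning with Known Task Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Papadimitriou and Peng asked whether $k$ tasks can be learned in sequence with less memory than $k$ separate models. Their negative answer depends on hiding from the predictor which task it is tested on. We study the question when the task identity is known, which is the setting where separate models can be used. For a class of VC dimension $d\ge k$ over $b$-bit data, one model takes $O(db)$ bits. We prove that, for small constant error, the optimal worst-case memory of a one-pass learner is
$$\tilde\Theta\big(db\cdot\min\{k^{1/5},\,b\}\big).$$
On high-dimensional data, $k$ tasks therefore cost as much as $k^{1/5}$ models. The upper bound holds for every hypothesis class and every realizable sequence of tasks. The lower bound holds for all randomized improper learners. At very small error, the optimal exponent changes from $1/5$ to $1/2$. We also give a proper learner that uses only empirical risk minimization and achieves exponent $1/3$.

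## 1 Introduction

A continual learner meets $k$ tasks one after another. It cannot return to a task, yet it must end up accurate on all of them. The baseline is to keep one model per task. Chen, Papadimitriou and Peng [CPP22] formalized the problem in the PAC framework and asked whether there is a "quantity discount" over this baseline. They showed that error $\epsilon$ can require $\Omega(kdb/\epsilon)$ bits of memory, even when a single hypothesis from a class of VC dimension $d$ over $b$-bit data fits every task.

Their learner must produce one predictor, which is not told what task a test point comes from. Their proof rests on this feature. Every task in their hard instance has a constant label, so the difficulty disappears once the task is known.

The baseline, however, needs the task identity in order to choose a model. So do progressive networks [RRD+16] and other methods that assign parameters to tasks. This setting, called *task-incremental learning*, is one of the standard scenarios of the field [vdVT19]. Here the learner does not have to recognize the task, and the only difficulty is to retain what it has learned.

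How much memory does retention take? Separate models use $O(kdb)$ bits. The halving algorithm gives roughly $db^2$ bits, which saves nothing when a data point has more bits than there are tasks. We know of no earlier lower bound in this model that exceeds the $O(db)$ bits of one jointly trained hypothesis. For high-dimensional data, these bounds leave every possibility between one model and $k$ models.

We show that, for small constant error, the answer is $k^{1/5}$ models.

### 1.1 Our results

A *task-aware learner* makes one pass over distributions $\mathcal D_1,\dots,\mathcal D_k$ that are consistent with a common hypothesis in $\mathcal H$. From its final memory and an index $i$, it must recover a predictor with error at most $\epsilon$ on $\mathcal D_i$. Section 2 gives the formal definition. Throughout, $\epsilon\in(0,0.01]$, and $\tilde O,\tilde\Theta$ hide factors polylogarithmic in $kdb/\epsilon$.

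Our first result shows that retention alone costs polynomially many models.

**Theorem 1.1.** *There is a constant $C_0$ with the following property. Let $k,d,b,M$ be positive integers such that*
$$2M^2\le k,\qquad C_0M^5\le k/\epsilon,\qquad C_0M^2\log(2M)\le d,\qquad C_0M\log(2d)\le b.$$
*Then there is a class of VC dimension at most $d$ over $b$-bit data for which every task-aware learner with error $\epsilon$ on $k$ tasks needs $\Omega(M\cdot db)$ bits of memory.*

Our second result gives a polynomial discount for every class, in a single pass.

**Theorem 1.2.** *Let $d\ge k$. Every class of VC dimension at most $d$ over $b$-bit data has a task-aware learner with error $\epsilon$ on $k$ tasks and memory*
$$\tilde O\Big(db\cdot\min\big\{b,\ \sqrt k,\ (k/\epsilon)^{1/5}+1/\epsilon\big\}\Big).$$

The two bounds match at both moderate and very small error.

**Corollary 1.3.** *Let $d\ge k\ge C_0$ and $b\ge C_0\log(2d)$. The optimal worst-case memory of a task-aware learner is*
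$$\tilde\Theta\big(db\cdot\min\{b,(k/\epsilon)^{1/5}\}\big)\ \text{ if }\epsilon\ge k^{-1/4},
\qquad
\tilde\Theta\big(db\cdot\min\{b,\sqrt k\}\big)\ \text{ if }\epsilon\le k^{-3/2}.$$

To obtain the corollary, put $\mu=\min\{b,\sqrt k,(k/\epsilon)^{1/5}\}$ and apply Theorem 1.1 with $M=\max\{1,\lfloor\mu/(C_0\log 2d)\rfloor\}$. In both ranges, Theorem 1.2 gives $\tilde O(\mu db)$. For $\epsilon$ between the two ranges, our bounds do not match in general.

The learner of Theorem 1.2 is improper and computationally unrestricted. A smaller discount needs neither property. An *ERM oracle* returns a hypothesis consistent with a given sample.

**Theorem 1.4.** *Let $d\ge k$ and $M=\lceil\max\{(k/\epsilon)^{1/3},1/\epsilon\}\rceil$. Every class of VC dimension at most $d$ has a proper task-aware learner that stores $O(M)$ hypotheses, $\tilde O(Md)$ examples and $\tilde O(k)$ further bits. It accesses the class only through at most $2k$ ERM calls and by evaluating the returned hypotheses.*

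### 1.2 Technique overview

We treat $\epsilon$ as a constant here. The memory budget is $M$ models, or $Mdb$ bits.

#### 1.2.1 The lower bound

The target hypothesis has only $O(db)$ bits. We must therefore force the learner to keep far more information than the target contains.

**Decodable labels.** The sequence has $M^2$ rounds, each with $M^3$ tasks. The labels in round $t$ are determined by a fresh key $K_t$ of about $db/M$ bits. The target cannot contain all these keys. Instead, every data point carries a header from which the target can decode the relevant part of the key. The learner can find the main decoding secret, so this step alone gives no lower bound.

**One exception per round.** We arrange for the main secret to fail on one task in each round. The identity of that task is revealed only after the round ends. The learner would like to insure against the failure by keeping $K_t$, but all the keys together take $Mdb$ bits.

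**A second secret.** To keep the sequence realizable, the exceptional tasks can be decoded with a second secret, a random polynomial $\phi$ of about $db$ bits. The other tasks carry random values in place of evaluations of $\phi$. The learner does not know which of the $M^3$ tasks is exceptional, so it retains only about $db/M^2$ bits about that task's evaluations. Over $M^2$ rounds, and with suitable constants, this is a small fraction of the length of $\phi$. New evaluations then continue to look random, which in turn keeps the next exception hidden.

#### 1.2.2 The algorithm

**Short codes for models.** Maintain a small archive of examples and consider the hypotheses consistent with it. If a new set of $O(d)$ examples eliminates all but a $2^{-db/M}$ fraction of them, add it to the archive. This can happen only $O(M)$ times. Otherwise, about $db/M$ bits suffice to name a hypothesis that fits the new set. Majority votes extend this to larger samples. The budget of $M$ models thus holds codes for $M^2$ predictors.

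**Consolidation.** Group the tasks into batches of $M$, and give each batch a temporary code. Retain only about $d/M^2$ examples per task. After about $M^2$ batches, fit one permanent predictor to the retained examples. It fails on fewer than $M^2$ tasks, and small validation sets identify them. Those tasks keep their temporary codes and join the next consolidation.

There is room for $M^2$ permanent predictors. Each accounts for $M^2$ batches of $M$ tasks, so the learner handles $M^5$ tasks.

### 1.3 Additional related work

**Continual learning.** The closest work is [CPP22], from which we take the memory model and the use of lines over finite fields to define labels. Kim et al. [KXK+22] decompose class-incremental prediction into task prediction and within-task prediction. Our results concern the memory needed for the latter. Provable methods that use task identity have mostly assumed shared features [BBV15, CLV22, PR22]. Knoblauch, Husain and Diethe [KHD20] study memory for learners that must maintain one parameter fitting all tasks. Xu [Xu26] gives memory bounds for constrained updates of regression models. Communication bounds for learning a single predictor from distributed data appear in [BBFM12, KLMY19].

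**Sources of the techniques.** The short codes combine halving [Lit88] with the use of boosting for compression [Fre95, MY16]. Our reuse of validation sets follows a standard idea from adaptive data analysis; see [BH15]. The decoding rule with one exception is modeled on revocation schemes [NP00, NNL01]. The final information bound uses the chain-rule argument for augmented indexing, a problem from [MNSW98]. Extracting fresh randomness from a long secret against a bounded-memory observer goes back to [Mau92, NZ96]. Our extraction lemma uses limited independence as in [BR94, TV00].

## 2 Preliminaries

**PAC learning.** Logarithms are base two. A class *over $b$-bit data* is a set $\mathcal H$ of Boolean functions on a universe $\mathcal X$ with $|\mathcal X|\le2^b$. For a distribution $\mathcal D$ on labeled examples, write $\ell_{\mathcal D}(g)=\Pr_{(x,y)\sim\mathcal D}[g(x)\ne y]$.

If $\mathcal H$ has VC dimension at most $d$, the Sauer–Shelah lemma shows that it induces at most $(z+1)^d$ labelings on $z$ points. In particular, $|\mathcal H|\le2^{2db}$.

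**Definition 2.1 (Task-aware learner).** A learner with $m$ bits of memory starts in a fixed state in $\{0,1\}^m$. For $i=1,\dots,k$, it draws as many samples as it wishes from $\mathcal D_i$. It then computes a new state from $i$, the old state, these samples and fresh random coins. A decoder maps the final state and an index $i$ to a function $g_i:\mathcal X\to\{0,1\}$.

The learner has *error $\epsilon$* if, whenever some $h^*\in\mathcal H$ has zero loss on all tasks,
$$\Pr\big[\ell_{\mathcal D_i}(g_i)\le\epsilon\text{ for all }i\in[k]\big]\ge0.99.$$
It is *proper* if every $g_i$ belongs to $\mathcal H$.

This is the model of [CPP22], except that the decoder receives $i$. As there, memory is measured between tasks.

We use three standard lemmas. The last two are proved in Appendix A.

**Lemma 2.2 (Nets [BEHW89]).** *There is $n_0=O(d)$ with the following property. If $\mathcal D$ is consistent with a member of $\mathcal H$, then its support contains a set $U$ of at most $n_0$ examples such that every $h\in\mathcal H$ consistent with $U$ has $\ell_{\mathcal D}(h)\le1/4$.*

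**Lemma 2.3 (Majorities).** *Let $Z$ be a finite set of labeled examples. Suppose that for every distribution on $Z$, some member of a family $\mathcal G$ has loss at most $1/4$. Then for every integer $L>8\ln|Z|$, a majority of $L$ members of $\mathcal G$, with repetitions allowed, is consistent with $Z$.*

Let $\mathcal H_L$ be the class of majorities of $L$ members of $\mathcal H$.

**Lemma 2.4 (Generalization).** *Draw one example independently from each of $\mathcal P_1,\dots,\mathcal P_z$, and let $\eta z\ge8$. The probability that some $g\in\mathcal H_L$ is consistent with all these examples and has $\frac1z\sum_j\ell_{\mathcal P_j}(g)\ge\eta$ is at most $2(2z+1)^{dL}2^{-\eta z/2}$.*

**Information theory.** We use the chain rule and one of its consequences. If $Y_1,\dots,Y_F$ are independent given $Z$, then
$$\sum_{a\in[F]}I(Y_a;\sigma\mid Z)\le H(\sigma).\tag{1}$$

## 3 Lower bounds for task-aware learning

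This section proves Theorem 1.1. Section 3.1 defines the class. Section 3.2 defines the tasks and derives the theorem from two lemmas, which are proved in Sections 3.3 and 3.4.

### 3.1 Hypothesis class

Choose a prime $p$ with $2^{b/(10M)-1}\le p\le2^{b/(10M)}$, and set
$$P=M^2,\qquad F=M^3,\qquad n=\lfloor d/1000\rfloor,\qquad N=48n,\qquad q=p^{2M}.$$
For a sufficiently large $C_0$, the assumptions of the theorem give $n\ge P\log(2F)$ and $p\ge2^{200}d^8$. Hence
$$p>PFn,\qquad q^{1/4}\ge200Pn\ge N,\qquad \log q\ge400.\tag{2}$$

There are $P$ *rounds*, divided into $M$ consecutive *stages* of $M$ rounds each. For a round $t$, let $\mathrm{pre}(t)$ and $\mathrm{post}(t)$ be the sets of earlier and later rounds in the same stage. Each round has $F$ *slots*, and each slot has $n$ *cells*. We view the slot indices $[F]$ as distinct elements of $\mathbb F_p$.

Let $\mathbb A=\mathbb F_p^2$, identified with a fixed two-dimensional $\mathbb F_p$-subspace of $\mathbb F_q$. For $K=(K^{(1)},K^{(2)})\in\mathbb A$, define
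$$\mathrm{line}(K)=\{(r_1,r_2)\in\mathbb F_p^2:\ r_2=K^{(1)}r_1+K^{(2)}\}.$$

**Data universe.** A point is a tuple
$$x=(t,a,c,\ \omega,\kappa,\gamma,\ \rho,\zeta,\ r).$$
Here $t\in[P]$, $a\in[F]$ and $c\in[n]$. If $t$ lies in stage $j$, the other fields are
$$\omega\in\mathbb A^{j-1},\quad \kappa\in\mathbb A^{\mathrm{post}(t)},\quad \gamma\in\mathbb A,\quad \rho,\zeta\in\mathbb F_q,\quad r\in\mathbb F_p^2.$$
We call everything except $r$ the *header*. We also include one dummy point, which every hypothesis labels $0$. Then
$$|\mathcal X|\le PFn\,p^{4M}q^2+1\le p^{10M}\le2^b.$$

**Hypothesis class.** A hypothesis $h_{\tau,w,\phi}$ is specified by $\tau\in[F]^P$, an array $w\in\mathbb A^{M\times n}$, and a polynomial $\phi$ over $\mathbb F_q$ of degree less than $N$. On a point of stage $j$, it tries to decode a key $K$ from the header.

1. If $a\ne\tau_t$, the point is *ordinary*. Decoding fails unless $\omega=(w_{1,c},\dots,w_{j-1,c})$. If this equality holds, the key is
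$$K=\frac{1}{\tau_t-a}\Big(w_{j,c}-\sum_{t'\in\mathrm{post}(t)}\tau_{t'}\kappa_{t'}-\gamma\Big).$$
2. If $a=\tau_t$, the point is *exceptional*. The key is $K=\zeta-\phi(\rho)$, and decoding fails if this element is outside $\mathbb A$.

The label is $1$ exactly when decoding succeeds and $r\in\mathrm{line}(K)$.

**Lemma 3.1.** *The VC dimension of $\mathcal H$ is at most $d$.*

*Proof.* Fix $\tau$ and a set $Z$ of non-dummy points. Split $Z$ into $n+1$ parts: the ordinary points with each cell index $c$, and the exceptional points. For a subset $U$ of a part, let $\overline U$ consist of the points in that part labeled $1$ by every hypothesis that has this $\tau$ and labels all of $U$ with $1$.

Fix $h=h_{\tau,w,\phi}$. We show that its positive set in each part, if nonempty, equals $\overline U$ for a small nonempty set $U$ of its positive points. For any such $U$, all points of $\overline U$ are positive under $h$. So it suffices to choose $U$ that forces all the other positive points.

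*Ordinary points with cell index $c$.* Let $j$ be the last stage containing a positive point. A point of stage $j$ is positive exactly when its field $\omega$ equals $(w_{1,c},\dots,w_{j-1,c})$ and $w_{j,c}$ lies on a certain affine line of $\mathbb A$. Choose at most two positive points of this stage whose lines have the same intersection as the lines of all its positive points. They force all positive points of stage $j$. They also determine $w_{1,c},\dots,w_{j-1,c}$, and so force the positive points of earlier stages.

*Exceptional points.* Each positive point constrains $\phi(\rho)$ to an $\mathbb F_p$-affine line in $\mathbb F_q$. If the positive points have at most $N$ distinct values of $\rho$, two constraints per value imply all the others. Otherwise, choose $N$ positive points with distinct values of $\rho$. Since $N$ evaluations determine $\phi$, these points confine $\phi$ to an $\mathbb F_p$-affine space of dimension $N$. Every further constraint that is not already implied lowers this dimension. So $2N$ points suffice in both cases.

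It follows that $h|_Z$ is determined by $\tau$ and a subset of $Z$ of size at most $D=2n+2N=98n$. When $|Z|=10D$, the number of labelings is therefore at most
$$F^P\sum_{i\le D}\binom{10D}{i}\le2^n(10e)^D<2^{10D}.$$
The VC dimension is less than $10D=980n\le d$. ∎

### 3.2 Hard distribution

Draw $\tau$, $\phi$, keys $K_{t,c}\in\mathbb A$ and offsets $u_{j,c}\in\mathbb A$ independently and uniformly. Set
$$w_{j,c}=u_{j,c}+\sum_{t\text{ in stage }j}\tau_tK_{t,c}.$$
Each slot $(t,a)$ also receives a *pad*
$$Y_{t,a}=(\rho_{t,a,c},\xi_{t,a,c})_{c\in[n]}\in(\mathbb F_q^2)^n.$$
We consider two experiments.

- In the *null* experiment, all pads are independent and uniform.
- The *planted* experiment is the same, except that $\xi_{t,\tau_t,c}=\phi(\rho_{t,\tau_t,c})$ for all $t,c$.

For $t$ in stage $j$, cell $c$ of slot $(t,a)$ has the header with
$$\omega=(w_{j',c})_{j'<j},\qquad \kappa=(K_{t',c})_{t'\in\mathrm{post}(t)},$$
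$$\gamma=u_{j,c}+\sum_{t'\in\mathrm{pre}(t)}\tau_{t'}K_{t',c}+aK_{t,c},\qquad \rho=\rho_{t,a,c},\qquad \zeta=\xi_{t,a,c}+K_{t,c}.$$
These fields satisfy
$$w_{j,c}-\sum_{t'\in\mathrm{post}(t)}\tau_{t'}K_{t',c}-\gamma=(\tau_t-a)K_{t,c}.\tag{3}$$

The *slot distribution* $\mathcal D_{t,a}$ chooses a uniform cell $c$ and a uniform label $y$. It draws $r$ uniformly from $\mathrm{line}(K_{t,c})$ if $y=1$, and uniformly from the complement of that line if $y=0$. The point consists of the cell's header and $r$.

In the planted experiment, $h_{\tau,w,\phi}$ is consistent with every slot distribution. This follows from (3) for ordinary slots, and from the definition of the pads for exceptional slots.

**The tasks.** Let $\alpha=\lfloor1/(100\epsilon)\rfloor$. Fix a partition of $[F]$ into $\lceil F/\alpha\rceil$ groups of at most $\alpha$ slots. In each round, every group gives one task, the uniform mixture of its slot distributions. The rounds are presented in order. The number of tasks is at most
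$$M^2+200\epsilon M^5\le k.$$
To reach exactly $k$, add tasks supported on the dummy point at the start of round $1$.

We will use the following property of the construction:

> $(\ast)$ The tasks of round $t$ are determined by $(K,u)$, by $\tau_1,\dots,\tau_{t-1}$, and by the pads $Y_{t,1},\dots,Y_{t,F}$.

Fix a learner with error $\epsilon$ and $m$ bits of memory. The null experiment need not be realizable, so extend the learner's update rule arbitrarily where necessary. Let $\sigma_t$ be its state after round $t$. Let $g^{(t)}$ be the predictor decoded from the final state $\sigma_P$ for the task containing slot $(t,\tau_t)$, and set
$$e_t=\ell_{\mathcal D_{t,\tau_t}}(g^{(t)}).$$
Error $\epsilon$ on a task implies error at most $\alpha\epsilon\le0.01$ on each of its slots. Adding the failure probability gives
$$\mathbb E_{\rm planted}[e_t]\le0.02\qquad\text{for every }t.\tag{4}$$

**Lemma 3.2.** *If $\mathbb E_{\rm null}[e_t]\le0.04$ for every $t$, then $m\ge\frac12Pn\log p$.*

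**Lemma 3.3.** *If $m\le\frac1{100}Pn\log p$, then $\mathbb E_{\rm null}[e_t]\le\mathbb E_{\rm planted}[e_t]+0.02$ for every $t$.*

*Proof of Theorem 1.1.* If $m\le\frac1{100}Pn\log p$, then (4) and Lemma 3.3 give the assumption of Lemma 3.2, whose conclusion is a contradiction. Therefore
$$m>\tfrac1{100}M^2n\log p=\Omega(Mdb),$$
because $n=\Omega(d)$ and $\log p=\Omega(b/M)$. ∎

### 3.3 The null experiment requires large memory

For $S\subseteq\mathbb F_p^2$ and $K\in\mathbb A$, define
$$\mu_1=\frac{|S\cap\mathrm{line}(K)|}{p},\qquad \mu_0=\frac{|S\setminus\mathrm{line}(K)|}{p^2-p},\qquad \mathrm{err}(S,K)=\frac{1-\mu_1+\mu_0}{2}.$$
This is the loss, in a cell with key $K$, of a predictor that outputs $1$ exactly on $S$.

**Claim 3.4.** *For every $S$, at most $p$ keys satisfy $\mathrm{err}(S,K)\le1/8$.*

*Proof.* Such a key has $\mu_1-\mu_0\ge3/4$, and hence
$$\mu_1-|S|/p^2=(1-1/p)(\mu_1-\mu_0)\ge1/2.$$
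For a uniform key, $\mu_1$ is an average of $p$ pairwise independent indicators, one for each $r_1$. Its mean is $|S|/p^2$ and its variance is at most $1/(4p)$. By Chebyshev's inequality, at most a $1/p$ fraction of the $p^2$ keys satisfy the displayed bound. ∎

*Proof of Lemma 3.2.* Work in the null experiment. Let $\Xi$ consist of $\tau$, $w$, and the fields $\rho,\zeta$ of all headers. Given $(K,\tau)$, the maps $u\mapsto w$ and $\xi\mapsto\zeta$ are bijections. So the keys remain independent and uniform given $\Xi$.

Order the pairs $(t,c)$ lexicographically. Let $\Xi_{t,c}$ consist of $\Xi$ and all keys that come after $K_{t,c}$. When $a=\tau_t$, the right side of (3) vanishes. Thus $\Xi_{t,c}$ determines $\gamma$, and with it the whole header of cell $c$ in slot $(t,\tau_t)$.

Let $S_{t,c}$ be the set of $r$ that $g^{(t)}$ labels $1$ under this header. This set is a function of $(\sigma_P,\Xi_{t,c})$, and
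$$e_t=\frac1n\sum_{c\in[n]}\mathrm{err}(S_{t,c},K_{t,c}).$$
Put $\beta_{t,c}=\Pr[\mathrm{err}(S_{t,c},K_{t,c})\le1/8]$. By Markov's inequality, the average of the $\beta_{t,c}$ is at least $1-8\cdot0.04=0.68$.

Revealing whether this event occurs costs at most one bit. By Claim 3.4,
$$H(K_{t,c}\mid\sigma_P,\Xi_{t,c})\le1+\beta_{t,c}\log p+2(1-\beta_{t,c})\log p.$$
Since $H(K_{t,c}\mid\Xi_{t,c})=2\log p$, the chain rule in reverse lexicographic order gives
$$m\ge I(K;\sigma_P\mid\Xi)=\sum_{t,c}I(K_{t,c};\sigma_P\mid\Xi_{t,c})\ge Pn(0.68\log p-1)\ge\tfrac12Pn\log p.\qquad∎$$

### 3.4 The planted polynomial does not help

Let $\nu$ be the uniform distribution on pads. Let $\nu_\phi$ be the distribution of $(\rho_c,\phi(\rho_c))_{c\in[n]}$ for independent uniform $\rho_c$. We first show that a fresh planted pad looks uniform to an observer with limited knowledge of $\phi$.

**Lemma 3.5.** *Let $\phi$ be a uniform polynomial of degree less than $N$. Let $R$ be a finitely supported random variable, possibly taking a special value $\bot$, such that*
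$$\Gamma(R):=\sum_{v\ne\bot}\max_f\Pr[R=v\mid\phi=f]\le q^{4n}.$$
*Given $(\phi,R)$, draw $W\sim\nu_\phi$. Then*
$$\sum_{v\ne\bot}\Pr[R=v]\cdot\big\|(W\mid R=v)-\nu\big\|_{\rm TV}\le2nq^{-1/4}.$$

*Proof.* First consider a single pair $(\rho,\phi(\rho))$, under the weaker assumption $\Gamma(R)\le q^{5n}$. For $T\subseteq\mathbb F_q^2$, let
$$\mathrm{adv}(\phi,T)=\frac{|\{\rho:(\rho,\phi(\rho))\in T\}|}{q}-\frac{|T|}{q^2}.$$
The quantity $q\cdot\mathrm{adv}(\phi,T)$ is a centered sum of $q$ indicators that are $N$-wise independent. Its $N$-th moment is the same as under full independence. As $N$ is even, symmetrization bounds this moment by that of a sum of $q$ random signs, which is at most $(N-1)!!\,q^{N/2}\le(Nq)^{N/2}$. By (2),
$$\Pr[\mathrm{adv}(\phi,T)>q^{-1/4}]\le(N/\sqrt q)^{N/2}\le q^{-N/8}=q^{-6n}.$$

For each $v$, choose a set $T_v$ attaining the total variation distance between the pair, conditioned on $R=v$, and a uniform pair. The weighted sum of these distances is
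$$\mathbb E\big[\mathbf 1_{R\ne\bot}\,\mathrm{adv}(\phi,T_R)\big]
\le q^{-1/4}+\sum_{v\ne\bot}\Pr\big[R=v,\ \mathrm{adv}(\phi,T_v)>q^{-1/4}\big].$$
The last sum is at most $\Gamma(R)q^{-6n}\le q^{-n}$, so the total is at most $2q^{-1/4}$.

For the $c$-th pair of $W$, apply this bound to $R$ extended by the first $c-1$ pairs, leaving $\bot$ unchanged. Each appended pair has $q^2$ possible values, each of conditional probability at most $1/q$. It therefore multiplies $\Gamma$ by at most $q$, and $\Gamma$ stays at most $q^{5n}$. Replacing the pairs by uniform pairs one at a time, from last to first, proves the lemma. ∎

*Proof of Lemma 3.3.* Fix $(K,u)$ and a round $t^*$. We prove the inequality for $e_{t^*}$ conditionally on $(K,u)$, and then average.

Write $W_t=Y_{t,\tau_t}$ and $A_t=(\tau_t,\sigma_t)$. Both experiments can be generated round by round:

1. Draw $W_t$ from $\nu_\phi$ in the planted experiment, or from $\nu$ in the null experiment.
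2. Draw $\tau_t$ uniformly, place $W_t$ in slot $\tau_t$, and draw the other pads uniformly.
3. Run the learner on the tasks of the round.

By $(\ast)$, the law of $A_t$ given $W_t$, $\phi$ and the entire past depends only on $(A_{<t},W_t)$. Call this law $Q_t(\cdot\mid A_{<t},W_t)$. It is the same in both experiments. Define
$$\bar Q_t(\cdot\mid A_{<t})=\mathbb E_{W\sim\nu}\,Q_t(\cdot\mid A_{<t},W),$$
and let $\lambda_t$ be the least nonnegative integer such that
$$Q_t(A_t\mid A_{<t},W_t)\le2^{\lambda_t}\bar Q_t(A_t\mid A_{<t}).\tag{5}$$
It is finite because $\nu$ has full support. It measures how much round $t$ reveals about its exceptional pad.

**Step 1: Little is revealed in the null experiment.** In this experiment, $(\ast)$ shows that $\tau_t$ is independent of $(A_{<t},Y_{t,1},\dots,Y_{t,F},\sigma_t)$. By (1),
$$\mathbb E_{\rm null}\log\frac{Q_t}{\bar Q_t}=I(W_t;A_t\mid A_{<t})=\frac1F\sum_{a\in[F]}I(Y_{t,a};\sigma_t\mid A_{<t})\le\frac mF.$$
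The negative part of this logarithm has expectation at most $\mathbb E_{\rm null}[\bar Q_t/Q_t]\le1$. Rounding up adds at most one more. Hence $\mathbb E_{\rm null}\lambda_t\le m/F+2$.

Let $\Delta=\lfloor n\log q\rfloor$. The assumption on $m$ gives
$$\frac{Pm}{F}\le\frac{Mn\log p}{100}=\frac{n\log q}{200}.$$
Also $2P\le n\log q/200$, by (2) and $P\le n$. Since $\sum_t\lambda_t$ is an integer, Markov's inequality gives
$$\Pr_{\rm null}\Big[\sum_t\lambda_t>\Delta\Big]\le\frac{P(m/F+2)}{n\log q}\le0.01.\tag{6}$$

**Step 2: A truncated record says little about $\phi$.** Define $R_t=\bot$ if $\lambda_1+\dots+\lambda_t>\Delta$. Otherwise, let $R_t$ consist of $(A_i,\lambda_i)_{i\le t}$, together with $W_{t^*}$ if $t\ge t^*$. The record $R_0$ is empty.

Work in the planted experiment, and condition on any value of $\phi$ and on the past. By (5), a specified pair $(A_i,\lambda_i)$ has probability at most $2^{\lambda_i}\bar Q_i(A_i\mid A_{<i})$. In round $t^*$, specifying $W_{t^*}$ as well multiplies this bound by $q^{-n}$. So each value of $R_t$ other than $\bot$ has probability, given $\phi$, at most
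$$2^\Delta\prod_{i\le t}\bar Q_i(A_i\mid A_{<i}),$$
with an additional factor $q^{-n}$ when $t\ge t^*$.

The products sum to at most $1$ over $(A_1,\dots,A_t)$. There are $\binom{\Delta+t}{t}\le2^{\Delta+P}$ admissible sequences $(\lambda_i)$, and $q^{2n}$ values of $W_{t^*}$. Therefore
$$\Gamma(R_t)\le2^{2\Delta+P}q^n\le q^{4n}.$$

**Step 3: The records are close.** In both experiments, $R_t$ is obtained from $(R_{t-1},W_t)$ by the same random map. This map ignores $W_t$ when $R_{t-1}=\bot$. In the null experiment, $W_t$ is uniform and independent of $R_{t-1}$. By Step 2 and Lemma 3.5,
$$\|R_t^{\rm planted}-R_t^{\rm null}\|_{\rm TV}\le\|R_{t-1}^{\rm planted}-R_{t-1}^{\rm null}\|_{\rm TV}+2nq^{-1/4}.$$
By (2), the final records are at distance at most $2Pnq^{-1/4}\le0.01$.

When $R_P\ne\bot$, it contains $\tau$, $\sigma_P$ and $W_{t^*}$. Together with the fixed $(K,u)$, these determine $e_{t^*}$. So $e_{t^*}\mathbf 1_{R_P\ne\bot}$ is the same $[0,1]$-valued function of $R_P$ in both experiments. Using (6),
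$$\mathbb E_{\rm null}[e_{t^*}]\le\mathbb E_{\rm null}[e_{t^*}\mathbf 1_{R_P\ne\bot}]+0.01\le\mathbb E_{\rm planted}[e_{t^*}]+0.02.\qquad∎$$

## 4 Memory efficient one-pass algorithms

This section proves Theorems 1.2 and 1.4. We first construct short codes for predictors, then analyze consolidation, and finally combine the two.

Assume $d\ge k$. For a sufficiently large constant $C$, set
$$L=\lceil C\log(2kd/\epsilon)\rceil,\qquad n_1=\lceil dL^3/\epsilon\rceil.$$
Then $L>8\ln(kn_1)$ and $L\ge\log(4n_1+1)$.

### 4.1 Short codes

An *archive* $\mathcal R$ is a list of sets, each containing at most $n_0$ labeled examples, with $n_0$ as in Lemma 2.2. Let $V(\mathcal R)$ be the set of hypotheses consistent with all these examples.

**Lemma 4.1.** *Let $1\le M\le d$. There is a deterministic procedure* Commit *that maintains an archive of $O(Mdb)$ bits and has the following guarantee over any sequence of calls. Given a set $Z$ of at most $kn_1$ examples labeled by $h^*$, it returns a code of $\tilde O(db/M)$ bits. This code, together with the archive at any later time, determines a predictor in $\mathcal H_L$ that is consistent with $Z$.*

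*Proof.* Let $\theta=db/M\ge1$. Call a set $U$ of at most $n_0$ examples *common* for $\mathcal R$ if at least a $2^{-\theta}$ fraction of $V(\mathcal R)$ is consistent with $U$.

There are $2^{O(db)}$ possible sets $U$. Draw $O(2^\theta db)$ independent uniform members of $V(\mathcal R)$. By a union bound, with positive probability every common set is consistent with one of them. For each archive with $V(\mathcal R)\ne\emptyset$, fix such a list $\mathcal C(\mathcal R)$ in advance. The list is a function of the archive and need not be stored.

On input $Z$, Commit does the following.

1. While $Z$ has a subset $U$ of size at most $n_0$ that is not common, append $U$ to $\mathcal R$.
2. Find $L$ members of $\mathcal C(\mathcal R)$ whose majority is consistent with $Z$. Return their indices and the current length of $\mathcal R$.

To see that step 2 is possible, take any distribution on $Z$ and its set $U$ from Lemma 2.2. After step 1, this set is common. Some member of $\mathcal C(\mathcal R)$ is thus consistent with $U$, and has loss at most $1/4$. Lemma 2.3 supplies the majority.

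Each append decreases $\log|V(\mathcal R)|$ by more than $\theta$, and $h^*$ always remains in $V(\mathcal R)$. So there are at most $2db/\theta=2M$ appends over all calls, each taking $O(db)$ bits.

A code takes $L(\theta+O(\log 2db))+O(\log 2M)$ bits. The archive changes only by appending, so the recorded length identifies the archive to which the code refers. ∎

### 4.2 Consolidation

The next algorithm has integer parameters $B\ge1$ and $1\le G\le k$. It works with any deterministic Commit procedure that returns a code for a member of $\mathcal H_L$ consistent with its input.

Let $s=\lceil n_1/G\rceil$. Since $G\le d$, we have $s\ge L^3/\epsilon$ and $n_1\le Gs\le2n_1$.

> **Algorithm 1.** Divide the tasks into consecutive batches of $B$; the last may be shorter. Maintain a *pool* of tasks, initially empty. For each batch:
>
> 1. From each task, draw a *training set* of size $n_1$, a *probe set* of size $s$, and a *validation set* of size $s$.
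> 2. Commit the union of the batch's training sets. Assign the resulting *temporary* code to every task in the batch. Erase the training sets and add the tasks to the pool.
> 3. If the pool contains tasks from at least $2G$ batches, *consolidate*:
>     - Commit the union of the pool's probe sets. Keep the resulting *permanent* code, and let $g$ be its predictor.
>     - Test $g$ on the validation set of each pool task. If the empirical loss is at most $\epsilon/2$, assign the new code to that task, remove the task from the pool, and erase its samples.
>     - Erase every temporary code that is no longer assigned to a task.
>
> Given $i$, the decoder returns the predictor whose code is assigned to task $i$.

**Lemma 4.2.** *With probability at least $0.99$, Algorithm 1 achieves error $\epsilon$ on every task and never holds more than $9Bn_1$ examples and $2G+\lceil k/B\rceil/G$ codes. These counts exclude the archive and $\tilde O(k)$ bits of bookkeeping.*

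*Proof.* View all samples as drawn in advance. We show that each of three events fails with probability at most $1/300$ when $C$ is large.

*Event 1: For every task, each member of $\mathcal H_L$ consistent with its training set has loss at most $\epsilon$.* By Lemma 2.4, the failure probability is at most
$$2k\cdot2^{dL^2-dL^3/2}.$$

*Event 2: No member of $\mathcal H_L$ is consistent with the probe sets of $G$ tasks while having loss greater than $\epsilon/4$ on each of them.* Apply Lemma 2.4 with $z=Gs$ and $\eta=\epsilon/4$, and take a union bound over sets of tasks. The failure probability is at most
$$2^{k+1}\cdot2^{dL^2-dL^3/8},$$
which is small because $k\le d$.

*Event 3: No validation test accepts a predictor of loss greater than $\epsilon$ or rejects one of loss at most $\epsilon/4$.* For a fixed predictor, Chernoff bounds give failure probability at most $e^{-\epsilon s/12}$.

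To handle reuse of the validation sets, fix a task $i$ and consider a modified run in which all tests for task $i$ reject. This run never reads that task's validation set. Its at most $k$ permanent predictors are therefore independent of that set. The actual run produces the same predictors up to and including the first one accepted for task $i$, and it never tests that task again. A union bound over tasks and predictors gives failure probability at most $k^2e^{-L^3/12}$.

Assume all three events hold. Temporary assignments are accurate by Event 1, and permanent assignments are accurate by Event 3.

By Events 2 and 3, fewer than $G$ tasks remain in the pool after a consolidation. They come from fewer than $G$ batches, so at least $G$ new batches precede each consolidation. There are thus at most $\lceil k/B\rceil/G$ permanent codes, and at most $2G$ temporary codes at any time.

Training sets account for at most $Bn_1$ examples. At most $2GB$ tasks hold probe and validation sets, which account for at most $4GBs\le8Bn_1$ examples. ∎

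To enforce a fixed memory bound, the learner stops with an arbitrary output if it would exceed these limits.

### 4.3 Proofs of the upper bounds

*Proof of Theorem 1.2.* We give one learner for each term in the minimum.

**The term $\sqrt k$.** Apply Lemma 4.1 with $M=\lceil\sqrt k\rceil$. Commit a training set of size $n_1$ from each task, and keep all the codes. Event 1 above gives the accuracy guarantee. The memory is $\tilde O(Mdb+kdb/M)=\tilde O(db\sqrt k)$.

**The term $(k/\epsilon)^{1/5}+1/\epsilon$.** Let $M=\lceil\max\{(k/\epsilon)^{1/5},1/\epsilon\}\rceil$. If $M^2>k$, the previous learner suffices. Otherwise, run Algorithm 1 with the codes of Lemma 4.1 and
$$B=\lceil\epsilon M\rceil\le2\epsilon M,\qquad G=M^2.$$
There are $\lceil k/B\rceil\le M^4$ batches. By Lemma 4.2, the learner holds at most $3M^2$ codes of $\tilde O(db/M)$ bits each, and $\tilde O(Md)$ examples. Including the archive and the bookkeeping, the memory is $\tilde O(Mdb)$.

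**The term $b$.** This is the halving algorithm. Keep a list of examples, and predict by the majority of the hypotheses consistent with it. For each task, draw a training set and append misclassified examples to the list until none remain. Record the length of the list at that moment.

Each append at least halves the set of consistent hypotheses, so the list has at most $2db$ examples. There are thus only $2^{O(db^2)}$ possible predictors. By a union bound, training sets of size $O((db^2+\log k)/\epsilon)$ give the required accuracy on every task. The memory is $O(db^2+k\log 2db)=\tilde O(db^2)$. ∎

*Proof of Theorem 1.4.* If $M>k$, keep one ERM hypothesis per task. Otherwise, run Algorithm 1 with $B=\lceil\epsilon M\rceil$ and $G=M$, letting Commit call the ERM oracle and store its answer in full.

There are at most $M^2$ batches. By Lemma 4.2, the learner holds at most $3M$ hypotheses and $\tilde O(Md)$ examples. Each batch causes at most two oracle calls, and every assigned predictor lies in $\mathcal H$. ∎

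## 5 Discussion

For small constant error, with $d\ge k$ and high-dimensional data, the worst-case costs are as follows, up to logarithmic factors.

| Setting | Memory, in units of $db$ bits |
|---|---|
| Storing a jointly trained hypothesis | $1$ |
| One pass, task identity known | $k^{1/5}$ |
| One pass, task identity hidden [CPP22] | at least $k$ |

The linear lower bound of [CPP22] thus reflects the need to predict without knowing the task. Retention alone is much cheaper, although its cost still grows polynomially with $k$.

A few labels at test time can replace the identity. Run the learner with error $\epsilon/4$. By a Chernoff bound and a union bound, $O(\log(2k)/\epsilon)$ labeled examples from the test task then suffice to select a predictor of error at most $\epsilon$ among $g_1,\dots,g_k$.

Several questions remain open. We have not determined the optimal memory for $k^{-3/2}<\epsilon<k^{-1/4}$, or for classes whose VC dimension is much smaller than $k$. For proper learners at constant error, the optimal exponent lies between $1/5$ and $1/3$. Finally, our hard instance becomes easy with a second pass, because the exceptional slots are then known in advance. We do not know whether a constant number of passes always reduces the memory of a task-aware learner to $\tilde O(db)$.

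## A Missing proofs from Section 2

*Proof of Lemma 2.3.* By the minimax theorem, there is a distribution on $\mathcal G$ under which each example in $Z$ is misclassified with probability at most $1/4$. Draw $L$ members independently from it. By Hoeffding's inequality, at least half of them err on a fixed example with probability at most $e^{-L/8}<1/|Z|$. A union bound finishes the proof. ∎

*Proof of Lemma 2.4.* Draw a second independent example from each $\mathcal P_j$. Suppose the event in the lemma occurs, and fix a predictor $g$ witnessing it. Its number of errors on the second sample has mean at least $\eta z\ge8$ and variance at most its mean. By Chebyshev's inequality, it makes at least $\eta z/2$ errors there with probability at least $1/2$.

Now swap the two examples from each $\mathcal P_j$ independently with probability $1/2$. This preserves their joint law. On the $2z$ points, $\mathcal H_L$ induces at most $(2z+1)^{dL}$ labelings. For any one labeling, the probability over the swaps that it has no errors on the first sample and at least $\eta z/2$ on the second is at most $2^{-\eta z/2}$. A union bound gives the claim. ∎
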